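# Conditions for a spectral gap of the Gibbs sampler with rough, vanishing or heavy-tailed targets

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be a density on $\mathbb R^n$ whose negative logarithm is smooth and strongly convex, with condition number $\kappa$. Let $w$ satisfy a Muckenhoupt condition of order $p\ge2$, with constant $A$, over the Gaussian tilts of $\mu$. We show that the random scan Gibbs sampler for $\pi\propto w\mu$ with $k$ blocks has spectral gap at least $c_pA^{-6p}(\kappa k)^{-p/2}$ in every orthonormal frame, and that the exponent $p/2$ is best possible. The weight may be discontinuous, unbounded, or zero on hypersurfaces. In fixed dimension, we consider the product of a Muckenhoupt weight and a bounded function whose low superlevel sets are uniformly John domains. For such targets a simple tail condition is necessary and sufficient for a spectral gap, under every blocking and every quasiconformal reparametrization.

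Markov chain Monte Carlo * Gibbs sampler * geometric ergodicity * spectral gap * Muckenhoupt weight * John domain

## 1. Introduction

Roberts and Smith (1994) showed that convergence of the Gibbs sampler can be read off from the target density $\pi$. Their conditions are local positivity (lower semicontinuity at 0), locally bounded marginals and a connected support. These involve neither smoothness nor convexity, and connectedness is unaffected by the choice of blocks or coordinates. They noted that useful bounds on the rate of convergence were lacking. The aim of this paper is to obtain such bounds from conditions of the same kind.

Early conditions for geometric ergodicity are due to Chan (1993), Roberts and Polson (1994) and Hwang and Sheu (1998). For uniform distributions on smooth domains, see Roberts and Rosenthal (1998); for componentwise Metropolis updates, see Fort et al. (2003). Ascolani, Lavenant and Zanella (2024) proved that, for a smooth strongly log-concave target with condition number $\kappa$, the random scan with $k$ blocks contracts entropy at rate $1/(\kappa k)$, which also bounds the gap. By the argument of Holley and Stroock (1987), this order survives multiplication of the target by a factor bounded above and below. Beyond log-concavity, Goyal, Deligiannidis and Kantas (2025) and Andrieu and Power (2026) deduce rates from a Poincaré-type inequality for $\pi$, together with local regularity assumptions.

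We prove two main results.

The first (Theorem 1) replaces the boundedness in the Holley–Stroock argument by a Muckenhoupt condition of order $p\ge 2$, and gives a gap of order at least $(\kappa k)^{-p/2}$. In particular, the order $1/(\kappa k)$ survives the addition of a Lipschitz function to the log-density, with a constant that depends on the Lipschitz constant but not on the dimension. If instead the target is multiplied by any nonnegative polynomial of degree $m\ge1$, the relaxation time is $O((\kappa k)^{(m+1)/2+\eta})$ for each $\eta>0$, uniformly in the coefficients. Such a target can have a disconnected positivity set and satisfy no Poincaré inequality. The exponents are sharp.

The second (Theorem 2) is a necessary and sufficient condition for a spectral gap in fixed dimension, for targets that satisfy scale-invariant forms of local positivity and connectedness. It applies to every positive $C^1$ density satisfying the contour condition of Jarner and Hansen (2000). It shows that regular polynomial decay is enough for the Gibbs sampler, whereas random walk Metropolis with light-tailed increments needs exponential tails (Jarner and Tweedie, 2003).

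The proofs rest on one observation. Along the stochastic localization of Eldan (2013), the quadratic variation of the martingale of a function $f$ is dominated, up to a controllable error, by that of the vector of its Gibbs residuals. This brings weighted martingale inequalities to bear on the sampler.

The remaining tools are borrowed. Localization was developed for Markov chains by Chen and Eldan (2022), and martingale weights were introduced by Izumisawa and Kazamaki (1977). Lemmas 4 and 5 adapt arguments of Burkholder (1973) and Coifman and Fefferman (1974), and Lemma 2 is Maz'ya's truncation. Lemma 6 uses Boman's chaining argument (see Chua, 1993), and is close to the weighted Nečas inequality of Diening, Růžička and Schumacher (2010). We recall, without having checked the reference, that Kook and Vempala have recently used an unweighted inequality of this type for coordinate hit-and-run on convex bodies. The decomposition into level sets comes from slice sampling (Roberts and Rosenthal, 1999).

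Section 2 describes the conditions and Section 3 sets out the framework. The dimension-free bounds are proved in Section 4, and the tail criterion in Section 5.

## 2. Description of the conditions

### 2.1. A local condition

Lower semicontinuity at 0 prevents a density from dropping abruptly near a point where it is positive. We ask instead that, at each place and scale, a weight be seldom much smaller than its average.

Let $\mu$ be a probability measure on $\mathbb R^n$. Its *tilts* are $\mu$ itself and the probability measures

$$\nu(dx)\propto \exp(y\cdot x-t|x|^2/2)\,\mu(dx),\qquad y\in\mathbb R^n,\ t>0 .$$

These are the posteriors obtained from the prior $\mu$ by observing $x$ with spherical Gaussian noise. A tilt of a tilt is a tilt. For $p\ge2$, we say that a function $w$, positive $\mu$-a.e., belongs to $A_p(\mu)$ with constant $A$ if

$$\nu(w)\,\nu\big(w^{-1/(p-1)}\big)^{p-1}\le A\qquad\text{for all tilts }\nu. \tag{1}$$

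Necessarily $A\ge1$. A weight bounded above and below satisfies (1) with $A=\sup w/\inf w$, but (1) also permits zeros and poles.

The classical condition of Muckenhoupt (1972) is (1) with $\nu$ ranging over the uniform distributions on axis-parallel cubes. If it holds for some $p$, we write $w\in A_\infty$. Examples are $|x|^a$ for $a>-n$, and $|P|^a$ for a nonzero polynomial $P$ and $a\ge0$.

### 2.2. Global conditions

A bounded open set $\Omega$ is a *$J$-John domain* if it has a point $x_0$ to which each $x\in\Omega$ is joined by a curve $\zeta$ in $\Omega$, parametrized by arc length from $x$, with

$$\operatorname{dist}(\zeta(s),\partial\Omega)\ge s/J .$$

This is connectedness with a bound on the narrowness of passages. It allows corners and fractal boundaries, and excludes outward cusps.

Our tail condition is that, for some $\Lambda>1$ and all large $r$,

$$\pi(|x|>\Lambda r)\le\tfrac12\,\pi(|x|>r). \tag{T}$$

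It holds if the support is bounded. It also holds if $\pi$ is positive and $C^1$, with $x\cdot\nabla\log\pi(x)\le-n-\delta$ for some $\delta>0$ and all large $|x|$.

## 3. Mathematical framework

Fix orthonormal coordinates and a blocking $x=(x_1,\dots,x_k)$, with $2\le k\le n$. Let $P_if=E_\pi[f\mid x_{-i}]$. The systematic and random scan samplers have operators $K_G=P_1\cdots P_k$ and $K_R=k^{-1}\sum_iP_i$. Define

$$\mathcal E_\pi(f)=\sum_{i=1}^k\pi\big((f-P_if)^2\big),\qquad \gamma(\pi)=\inf_f\frac{\mathcal E_\pi(f)}{k\operatorname{Var}_\pi f}.$$

Thus $\gamma(\pi)$ is the spectral gap of $K_R$. It suffices to take the infimum over bounded Borel functions, and all test functions below are of this kind.

We call a bounded Borel map $g=(g_1,\dots,g_k):\mathbb R^n\to\mathbb R^k$ a *residual* of $f$ if $f-g_i$ does not depend on $x_i$, for each $i$. This notion involves no measure. Since conditional expectations are orthogonal projections,

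$$\mathcal E_\nu(f)\le\nu(|g|^2)\qquad\text{for every probability measure }\nu. \tag{2}$$

Equality holds when $\nu=\pi$ and $g_i=f-P_if$. Hence $\mathcal E_\pi(f)$, like the variance, is a minimum of integrals of nonnegative functions. Multiplying $\pi$ by a factor bounded above and below therefore preserves positivity of the gap.

The following comparison of scans is known; see Chlebicka, Łatuszyński and Miasojedow (2023).

**Lemma 1.** *If $\pi(f)=0$ then, in $L^2(\pi)$, $\|K_Gf\|^2\le(1-\gamma(\pi)/k)\|f\|^2$.*

**Proof.** Let $f^0=f,f^1,\dots,f^k=K_Gf$ be the successive projections. Then $\sum_j\|f^j-f^{j-1}\|^2=\|f\|^2-\|K_Gf\|^2$. For each $i$, some $f^j$ lies in the range of $P_i$, so

$$\|f-P_if\|^2\le\|f-f^j\|^2\le k(\|f\|^2-\|K_Gf\|^2).$$

Sum over $i$. □

If $\pi$ has a density, then so does a complete sweep. A positive gap then makes both samplers irreducible and geometrically ergodic in total variation, from $\pi$-almost every start. For $K_R$ the converse also holds (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001).

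The next lemma turns an $L^q$ inequality for residuals into a gap.

**Lemma 2.** *Let $q\ge2$. Suppose that $\inf_c\|f-c\|_{L^q(\pi)}\le M\|g\|_{L^q(\pi)}$ whenever $g$ is a residual of $f$. Then $\gamma(\pi)\ge\frac1{16}(2M\sqrt k)^{-q}$.*

**Proof.** Let $0\le u\le1$ and $\pi(u=0)\ge\frac12$. Then $\|u-c\|_q^q\ge2^{-q}\pi(u=1)$ for every $c$. The residual $g_i=u-P_iu$ has $|g|^2\le k$, so

$$\pi(u=1)\le M'\mathcal E_\pi(u),\qquad M'=(2M)^qk^{q/2-1}.$$

Let $f$ have median 0, and apply this to $u_j=\min\{(2^{-j}f-1)_+,1\}$, $j\in\mathbb Z$. The form $\mathcal E_\pi(f)$ is the integral of $(f(x)-f(y))^2$ against a positive measure, and

$$\sum_j4^j(u_j(x)-u_j(y))^2\le(f_+(x)-f_+(y))^2 .$$

Therefore

$$\pi(f_+^2)\le\sum_j4^{j+2}\pi(f\ge2^{j+1})\le16M'\mathcal E_\pi(f_+).$$

The same holds for $f_-$, and $\mathcal E_\pi(f_+)+\mathcal E_\pi(f_-)\le\mathcal E_\pi(f)$. □

Finally, we recall stochastic localization in its filtering form (El Alaoui and Montanari, 2022). Let $X\sim\mu$ and $Y_t=tX+Z_t$, where $Z$ is an independent Brownian motion. Let $(\mathcal F_t)$ be the completed filtration of $Y$. The law of $X$ given $\mathcal F_t$ is the tilt $\mu_t$ with parameters $(Y_t,t)$.

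For $f\in L^1(\mu)$, the process $f_t=\mu_t(f)$ is a continuous, uniformly integrable martingale. Its limit is $f(X)$, because $Y_t/t\to X$. For strongly log-concave $\mu$ and bounded $f$,

$$df_t=\operatorname{Cov}_t(f,x)\cdot dW_t, \tag{3}$$

where $W$ is a Brownian motion and $\operatorname{Cov}_t$ denotes covariance under $\mu_t$.

## 4. Dimension-free bounds for the Gibbs sampler

We say that $\mu$ is *$\kappa$-conditioned* if it has density proportional to $e^{-V}$, where $V$ is $C^2$ and $\alpha I\preceq\nabla^2V\preceq LI$, with $\alpha>0$ and $L/\alpha\le\kappa$. All its tilts are then $\kappa$-conditioned. In this section $C$ denotes universal constants, and $C_p,c_p$ denote positive constants depending only on $p$.

A measure whose potential has Hessian at least $tI$ is a $t^{-1/2}$-Lipschitz image of the standard Gaussian (Caffarelli, 2000). The Gaussian inequality of Maurey and Pisier (Pisier, 1986) gives, for any such image and any $s\ge1$,

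$$\|\varphi-E\varphi\|_s\le C\sqrt{s/t}\,\|\nabla\varphi\|_s. \tag{4}$$

The main step is an unweighted inequality for exponents close to 1.

**Lemma 3.** *Let $\mu$ be $\kappa$-conditioned, let $1<r\le2$, and put $b=1/(r-1)$. If $g$ is a residual of $f$, then*

$$\|f-\mu(f)\|_{L^r(\mu)}\le Cb^3\sqrt\kappa\,\|g\|_{L^r(\mu)} .$$

**Proof.** We bound $f(X)-f_T$ and $f_T-f_0$ separately, for a time $T\ge L$ chosen below.

The potential of $\mu_t$ is $V_t=V+t|x|^2/2-Y_t\cdot x$. Integrating first over $x_i$ shows that $\mu_t(u\nabla_iV_t)=0$ for every bounded $u$ not depending on $x_i$. Taking $u=1$ and $u=f-g_i$ gives $\operatorname{Cov}_t(f-g_i,\ tx_i+\nabla_iV)=0$. That is,

$$\operatorname{Cov}_t(f,x_i)=\operatorname{Cov}_t(g_i,x_i)+\rho_{t,i},\qquad \rho_{t,i}=t^{-1}\operatorname{Cov}_t(g_i-f,\nabla_iV). \tag{5}$$

By (3), $\sum_i|\operatorname{Cov}_t(g_i,x_i)|^2$ is at most the rate of quadratic variation of the $\mathbb R^k$-valued martingale $\mu_t(g)$. The Burkholder–Davis–Gundy inequalities hold in Hilbert space, with universal constants for $1\le r\le2$. Together with Doob's inequality, they give

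$$\|f(X)-f_T\|_r\le Cb\|g\|_r+C\Big\|\Big(\int_T^\infty|\rho_t|^2dt\Big)^{1/2}\Big\|_r. \tag{6}$$

To bound $\rho_t$ for $t\ge T$, put $\xi=\nabla V-\mu_t(\nabla V)$. For a unit vector $a=(a_1,\dots,a_k)\in\mathbb R^n$,

$$t\,a\cdot\rho_t=\mu_t\Big(\sum_ig_i\,a_i\cdot\xi_i-(f-f_T)\,a\cdot\xi\Big).$$

Let $r_0=(1+r)/2$. Its conjugate exponent $s$ lies in $[3,3b]$. The function $a_i\cdot\xi_i$ is centred and $L|a_i|$-Lipschitz. By (4) and Minkowski's inequality in $L^{s/2}(\mu_t)$,

$$\Big\|\Big(\sum_i(a_i\cdot\xi_i)^2\Big)^{1/2}\Big\|_{L^s(\mu_t)}\le CL\sqrt{b/t}.$$

The same bound holds for $a\cdot\xi$. Put $S=|g(X)|+|f(X)-f_T|$. The Cauchy–Schwarz and Hölder inequalities give

$$|\rho_t|\le CL\sqrt b\;t^{-3/2}\,E[S^{r_0}\mid\mathcal F_t]^{1/r_0}.$$

Doob's inequality in $L^{r/r_0}$ has constant $r/(r-r_0)\le4b$. The last term of (6) is therefore at most

$$C_0b^{3/2}(L/T)\big(\|g\|_r+\|f(X)-f_T\|_r\big),$$

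with a universal $C_0\ge1$. Choosing $T=2C_0b^{3/2}L$, we obtain

$$\|f(X)-f_T\|_r\le Cb\|g\|_r. \tag{7}$$

Next, $f_T=F(U)$, where $U=X+Z_T/T$ and $\nabla F(U)=T\operatorname{Cov}_T(f,x)$. By Hölder's inequality and (4) for linear functions,

$$|\nabla F(U)|\le C\sqrt{bT}\,\mu_T(|f-f_T|^r)^{1/r}.$$

Since $T\ge\alpha$, the law of $U$ is a $\sqrt{2/\alpha}$-Lipschitz image of the standard Gaussian on $\mathbb R^{2n}$. Another use of (4), followed by (7), gives

$$\|f_T-f_0\|_r\le C\sqrt{bT/\alpha}\,\|f(X)-f_T\|_r\le Cb^{9/4}\sqrt\kappa\,\|g\|_r .$$

Adding (7) completes the proof. □

The next two lemmas introduce the weight. In both, $\mu$ is any probability measure, $w\in A_p(\mu)$ has constant $A$, and

$$\sigma=w^{-1/(p-1)},\qquad \varepsilon=2^{-p-2}/A .$$

**Lemma 4.** *For $u=w$ or $u=\sigma$, and every tilt $\nu$, we have $\nu(u^{1+\varepsilon})\le2\nu(u)^{1+\varepsilon}$.*

**Proof.** Put $\delta=8\varepsilon=2^{1-p}/A$. Markov's inequality and (1) give, for every tilt,

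$$\nu\big(w\le\delta\nu(w)\big)\le(\delta A)^{1/(p-1)}=\tfrac12,\qquad \nu\big(\sigma\le\delta\nu(\sigma)\big)\le\delta^{p-1}A\le\tfrac12 .$$

Since tilts of tilts are tilts, it suffices to treat $\nu=\mu$, and we may assume $\mu(u)=1$. For $\lambda\ge1$, let $\tau$ be the first time that $u_t=\lambda$. It is finite if $u(X)>\lambda$. Applying the last display to $\mu_\tau$,

$$\mu(u1_{u>\lambda})\le E[u(X);\tau<\infty]=\lambda P(\tau<\infty)\le2\lambda\,\mu(u>\delta\lambda).$$

Multiply by $\varepsilon\lambda^{\varepsilon-1}$ and integrate over $1\le\lambda\le N$. With $I_N=\mu(u\min(u,N)^\varepsilon)<\infty$, this gives

$$I_N-1\le2\varepsilon\delta^{-1-\varepsilon}I_N=\tfrac14\delta^{-\delta/8}I_N\le\tfrac12I_N .$$

Let $N\to\infty$. □

**Lemma 5.** *Let $q\in\{p,2p\}$ and $r=(1+\varepsilon/8)q/p$. Suppose that bounded functions $f$ and $G\ge0$ satisfy $\nu(|f-\nu(f)|)\le\nu(G^r)^{1/r}$ for all tilts $\nu$. Then, for $\pi\propto w\mu$,*

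$$\|f-\mu(f)\|_{L^q(\pi)}\le C_pA^3\|G\|_{L^q(\pi)} .$$

**Proof.** Normalize so that $\mu(w)=1$, and let $dQ=w(X)\,dP$. Under $Q$, $X$ has law $\pi$. Put

$$H_t=\mu_t(G^r)^{1/r},\qquad H^*=\sup_tH_t,\qquad f^*=\sup_t|f_t-f_0| .$$

We first bound $f^*$ by $H^*$. Fix $\lambda>0$ and let $N=\lceil2(q+2)/\varepsilon\rceil$. Let $\tau_0$ be the first time that $|f_t-f_0|=\lambda$, and let $\tau_{j+1}$ be the first time after $\tau_j$ that $|f_t-f_{\tau_j}|=\lambda/N$. On $\{\tau_j<\infty,\ H_{\tau_j}\le\lambda/(2N)\}$, the hypothesis and the maximal inequality give $P(\tau_{j+1}<\infty\mid\mathcal F_{\tau_j})\le\frac12$.

The event $B=\{f^*>2\lambda,\ H^*\le\lambda/(2N)\}$ requires $\tau_N<\infty$. Hence $P(B\mid\mathcal F_{\tau_0})\le2^{-N}$ on $\{\tau_0<\infty\}$. Conditional Hölder's inequality and Lemma 4 now give

$$Q(B)\le2^{1-N\varepsilon/2}E[w_{\tau_0};\tau_0<\infty]\le2^{-q-1}Q(f^*\ge\lambda).$$

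Integrating against $q\lambda^{q-1}d\lambda$,

$$2^{-q}E_Q(f^*)^q\le2^{-q-1}E_Q(f^*)^q+(2N)^qE_Q(H^*)^q .$$

Since $f^*$ is bounded, $\|f^*\|_{L^q(Q)}\le8N\|H^*\|_{L^q(Q)}$. Note that $N\le C_pA$.

It remains to bound $H^*$. Define $p_1$ by $p_1-1=(p-1)/(1+\varepsilon)$, and put $s=rp_1$. Hölder's inequality, Lemma 4 and (1) give

$$H_t^s\le\mu_t(G^sw)\,\mu_t(\sigma^{1+\varepsilon})^{p_1-1}\le2^{p-1}A\,\frac{\mu_t(G^sw)}{\mu_t(w)}=2^{p-1}A\,E_Q[G(X)^s\mid\mathcal F_t].$$

As $p\ge2$, we have $p_1/p\le1-\varepsilon/4$, and so $1\le s\le(1-\varepsilon/8)q$. Doob's inequality in $L^{q/s}(Q)$ has constant at most $8/\varepsilon$. Thus $\|H^*\|_{L^q(Q)}\le C_pA^2\|G\|_{L^q(\pi)}$. Finally, $|f(X)-\mu(f)|\le f^*$. □

**Theorem 1.** *Let $p\ge2$, let $w\in A_p(\mu)$ with constant $A$, and let $\pi\propto w\mu$.*

(i) *If $\mu$ is $\kappa$-conditioned then, in every orthonormal frame and for every blocking into $k$ blocks,*

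$$\gamma(\pi)\ge c_pA^{-6p}(\kappa k)^{-p/2}.$$

(ii) *If $\mu$ is any probability measure and, for a given frame and blocking, $\gamma(\nu)\ge\gamma_0>0$ for all tilts $\nu$, then $\gamma(\pi)\ge c_pA^{-6p}\gamma_0^{\,p}$.*

**Proof.** Let $g$ be a residual of $f$.

(i) Take $q=p$, and apply Lemma 3 to each tilt with $r=1+\varepsilon/8$. The hypothesis of Lemma 5 then holds with $G=C_pA^3\sqrt\kappa\,|g|$. Lemma 2 applies with $M=C_pA^6\sqrt\kappa$.

(ii) Take $q=2p$, so that $r\ge2$. By (2), $\operatorname{Var}_\nu f\le(k\gamma_0)^{-1}\nu(|g|^2)$ for every tilt. The hypothesis of Lemma 5 therefore holds with $G=(k\gamma_0)^{-1/2}|g|$. Lemma 2 applies with $M=C_pA^3(k\gamma_0)^{-1/2}$. □

Part (ii) needs no density. It covers all product measures over the blocks, for which $\gamma_0=1/k$. It also covers the Ising models of Eldan, Koehler and Zeitouni (2022), whose tilts only change the external field.

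Condition (1) can often be checked without computing any integrals.

**Corollary 1.** *Let $\mu$ be $\kappa$-conditioned, with $\nabla^2V\succeq\alpha I$.*

(i) *If $\pi\propto e^{-\Phi}\mu$, where $\Phi$ is Borel and $|\Phi(x)-\Phi(y)|\le a+\ell|x-y|$, then*

$$\gamma(\pi)\ge c_2\,e^{-12(a+\ell^2/\alpha)}/(\kappa k).$$

(ii) *Let $\pi\propto|P|^a\mu$, where $P\ne0$ is a polynomial of degree at most $m$, $m\ge1$, and $a>-1/m$. If $am<1$, then $\gamma(\pi)\ge c/(\kappa k)$. If $am\ge1$ then, for each $\eta>0$,*

$$\gamma(\pi)\ge c\,(\kappa k)^{-(1+am)/2-\eta}.$$

*Here $c>0$ depends only on $a$, $m$ and $\eta$.*

**Proof.** (i) The function $\tilde\Phi(x)=\inf_y\{\Phi(y)+\ell|x-y|\}$ is $\ell$-Lipschitz, and $\tilde\Phi\le\Phi\le\tilde\Phi+a$. Gaussian concentration gives $\nu(e^{-\Phi})\nu(e^{\Phi})\le e^{a+\ell^2/\alpha}$ for every tilt. Take $p=2$.

(ii) For log-concave $\nu$, the quantities $\nu(|P|^s)^{1/s}$, with $s>-1/m$ and $s\ne0$, are mutually comparable. The constants depend only on $m$ and the exponents (Carbery and Wright, 2001). Hence (1) holds for every $p\ge2$ with $p>1+am$, with $A$ depending only on $a$, $m$ and $p$. □

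**Proposition 1.** *For each $p\ge2$, the exponent $p/2$ in Theorem 1(i) cannot be lowered, even if the constant may depend arbitrarily on $A$. The exponent $(1+am)/2$ in Corollary 1(ii) cannot be lowered either.*

**Proof.** Let $k=n$, $e=n^{-1/2}(1,\dots,1)$, $s=e\cdot x$ and $z=x-se$. For $a>0$, take

$$\mu\propto\exp(-s^2/2-\kappa|z|^2/2),\qquad w=|s|^a .$$

As in Corollary 1(ii), $w\in A_p(\mu)$ whenever $a<p-1$, with a constant independent of $n$ and $\kappa$.

Under $\pi$, the variables $s$ and $z$ are independent, and $z_i$ is centred Gaussian with variance at most $1/\kappa$. We have $\sum_{j\ne i}x_j=(n-1)s/\sqrt n-z_i$. This sum has the sign of $s$ unless $|s|\le2|z_i|/\sqrt n$, an event of probability at most $C_a(\kappa n)^{-(1+a)/2}$. Applying (2) to $f=1_{s>0}$, which has variance $\frac14$, gives

$$\gamma(\pi)\le4C_a(\kappa k)^{-(1+a)/2}.$$

For the first claim, take $a$ close to $p-1$. For the second, replace $a$ by $am$ and write $w=|s^m|^a$. □

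## 5. A necessary and sufficient tail condition

We now fix the dimension, and allow constants to depend on the target. Write $w(E)=\int_Ew\,dx$, and let $f_E$ be the mean of $f$ over $E$ with respect to $w\,dx$.

We use the following properties of $w\in A_\infty$ (Stein, 1993, Chapters I and V). Both $w$ and $w^{-1/(p-1)}$ are doubling. The maximal operator $M_w$, formed from $w$-averages over cubes, is bounded on $L^2(w)$. For some $\eta>0$,

$$w(E)\le C(|E|/|Q|)^\eta\,w(Q)\qquad\text{for all cubes }Q\text{ and }E\subset Q, \tag{8}$$

and (8) characterizes $A_\infty$.

**Lemma 6.** *Let $w\in A_\infty$, let $\Omega$ be a $J$-John domain, and let $g$ be a residual of $f$. Then*

$$\int_\Omega(f-f_\Omega)^2w\le C\int_\Omega|g|^2w,$$

*where $C$ depends only on $n$, $J$ and the Muckenhoupt constants of $w$.*

**Proof.** Suppose first that $\Omega$ is an axis-parallel cube. By scaling, take it to be the unit cube. Let $\phi:\mathbb R^n\to[0,1]^n$ replace each scalar coordinate by its distance to $2\mathbb Z$. A cube of side $l\le1$ is folded by $\phi$ into a subcube of $[0,1]^n$ of side $l$, with multiplicity at most $2^n$ almost everywhere. On larger cubes, averages of nonnegative functions of $\phi$ are bounded by a multiple of their averages over $[0,1]^n$. So $w\circ\phi$ satisfies the classical Muckenhoupt condition.

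By doubling, the mean of $w\circ\phi$ under $N(y,s^2I)$ is at most $C$ times its average over the cube of side $s$ centred at $y$. The same is true of $(w\circ\phi)^{-1/(p-1)}$. Hence $w\circ\phi\in A_p(\mu)$ for the standard Gaussian $\mu$.

Now $g\circ\phi$ is a residual of $f\circ\phi$, and the image of $\mu$ under $\phi$ has a density bounded above and below. Theorem 1(i) and (2) give the lemma for cubes.

For general $\Omega$, take a Whitney decomposition into closed cubes $Q$. The enlarged cubes $Q^*=\frac98Q$ lie in $\Omega$ and have bounded overlap. Define $a_Q\ge0$ by

$$a_Q^2=w(Q)^{-1}\int_{Q^*}|g|^2w .$$

If $Q$ and $R$ touch, then $Q^*\cap R^*$ contains a cube of size comparable to both. The case of cubes and doubling give $|f_{Q^*}-f_{R^*}|\le C(a_Q+a_R)$.

Let $Q_0$ contain $x_0$, and let $x\in Q$. The cubes met by the John curve from $x$ include a chain of distinct, successively touching cubes from $Q$ to $Q_0$. Each such cube $R$ satisfies $x\in C_1R$, where $C_1$ depends only on $n$ and $J$. Therefore

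$$|f_{Q^*}-f_{Q_0^*}|\le C\,\Sigma(x),\qquad \Sigma=\sum_Ra_R1_{C_1R}.$$

For $\psi\ge0$, doubling gives

$$\int\psi\,\Sigma\,w\le C\sum_Ra_R\int_R(M_w\psi)\,w\le C\Big(\sum_Ra_R^2\,w(R)\Big)^{1/2}\|\psi\|_{L^2(w)} .$$

By duality and bounded overlap, $\int\Sigma^2w\le C\int_\Omega|g|^2w$. The case of cubes gives the same bound for $\sum_Q\int_Q(f-f_{Q^*})^2w$. Together these bound $\int_\Omega(f-f_{Q_0^*})^2w$, as required. □

**Theorem 2.** *Let $\pi=wh$ be a probability density on $\mathbb R^n$, where $w\in A_\infty$ and $h\ge0$ is bounded and Borel. Suppose that, for some $J$ and $t_0>0$, the set $D_t=\{h>t\}$ is a nonempty $J$-John domain for every $t\in(0,t_0]$. Then, for every blocking with $k\ge2$, $\gamma(\pi)>0$ if and only if* (T) *holds.*

**Proof.** By iteration, the factor $\frac12$ in (T) may be replaced by any number in $(0,1)$. Thus (T), like positivity of the gap, is unaffected by translations and by factors bounded above and below. We may therefore assume that $0\in D_{t_0}$, and replace $h$ by $\min(h,t_0)$, absorbing the normalization into $w$. Then

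$$\pi=w\int_0^{t_0}1_{D_t}\,dt .$$

All integrals in $t$ below are over $(0,t_0)$. Put $m(t)=w(D_t)$ and $R(t)=\sup_{D_t}|x|$, and let $B_r$ be the ball of radius $r$ about 0. The John condition provides a ball of radius $R(t)/(2J)$ inside $D_t$. By doubling,

$$m(t)\ge c_0\,w(B_{R(t)}). \tag{9}$$

*Necessity.* Let $\gamma=\gamma(\pi)>0$. Let $S=\{|x|>r\}$, with $r$ so large that $\pi(S)\le\frac12$, and let $T_i=\{|x_{-i}|\le r\}$. The functions $1_{S\cap T_i}$ form a residual of $1_S$. By (2),

$$\tfrac12\gamma\,\pi(S)\le\pi(r<|x|\le\Lambda r)+\max_i\pi\big(T_i\cap\{|x|>\Lambda r\}\big).$$

Only levels with $R(t)>\Lambda r$ contribute to the last term. For these, (8) and (9) give

$$w(T_i\cap B_{R(t)})\le C\Lambda^{-\eta}m(t).$$

Since $B_r\subset T_i$, they also satisfy $w(D_t\cap S)\ge m(t)/2$ once $\Lambda$ is large. Integrating over $t$, the last term is at most $2C\Lambda^{-\eta}\pi(S)$. For a large fixed $\Lambda$, we obtain $\pi(|x|>\Lambda r)\le(1-\gamma/4)\pi(S)$, which implies (T).

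*Sufficiency.* We first restate (T) in terms of levels. Let $\tau(v)$ be the length of $\{t:m(t)>v\}$, and put

$$F(v)=\int_v^\infty\tau(u)\,du=\int(m(t)-v)_+\,dt .$$

We have $w(D_t\setminus B_r)\ge m(t)-w(B_r)$. Also, by (9), $m(t)\ge c_0w(B_r)$ whenever $R(t)>r$. Hence

$$F(w(B_r))\le\pi(|x|>r)\le2F(c_0w(B_r)/2).$$

With (T) and doubling, this gives $F(\Lambda_1v)\le\frac12F(v)$ for some $\Lambda_1$ and all large $v$. For these $v$,

$$F(v)\le2\int_v^{\Lambda_1v}\tau(u)\,du\le2\Lambda_1v\,\tau(v).$$

Put $v_0=m(t_0)/2$. Since $\tau$ is nonincreasing, enlarging the constant gives $F(v)\le Cv\tau(v)$ for all $v\ge v_0$. With $v_j=2^jv_0$ and $a_j=v_j\tau(v_j)$, it follows that

$$\sum_{l\ge j}a_l\le a_j+2F(v_j)\le Ca_j. \tag{10}$$

Consider only those $j\ge0$ for which $m(t)>v_j$ for some $t$. The intersection of the sets $D_t$ with $m(t)>v_j$ has $w$-measure at least $v_j$, and increases with $j$. We can therefore choose nested sets $E_0\subset E_1\subset\cdots$ such that $w(E_j)=v_j$, and $E_j\subset D_t$ whenever $m(t)>v_j$.

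Given $f$, put

$$e(t)=\int_{D_t}(f-f_{D_t})^2w,\qquad u_j=f_{E_j}-f_{E_0},\qquad \Delta_j=u_j-u_{j-1}.$$

Lemma 6, with $g_i=f-P_if$, gives

$$\int e(t)\,dt\le C\,\mathcal E_\pi(f). \tag{11}$$

If $v_j<m(t)\le v_{j+1}$, then $(f_{E_j}-f_{D_t})^2\le e(t)/v_j$, and so $\int_{D_t}(f-f_{E_j})^2w\le3e(t)$. Integrating over $t$,

$$\operatorname{Var}_\pi f\le\pi\big((f-f_{E_0})^2\big)\le6\int e(t)\,dt+4\sum_ja_ju_j^2. \tag{12}$$

Next,

$$\int_{E_j}(f-f_{E_j})^2w\ge\int_{E_{j-1}}(f-f_{E_{j-1}})^2w+v_{j-1}\Delta_j^2 .$$

Summing over the $j\ge1$ with $v_j<m(t)$ gives $\sum v_{j-1}\Delta_j^2\le e(t)$. Integrating over $t$,

$$\sum_{j\ge1}a_j\Delta_j^2\le2\int e(t)\,dt. \tag{13}$$

Finally, $\sum_ja_ju_j^2$ is finite because $f$ is bounded. By (10),

$$\sum_la_lu_l^2\le\sum_{j\ge1}|u_j^2-u_{j-1}^2|\sum_{l\ge j}a_l\le C\sum_{j\ge1}a_j|\Delta_j|\,(2|u_j|+|\Delta_j|).$$

The Cauchy–Schwarz inequality now gives $\sum a_ju_j^2\le C\sum a_j\Delta_j^2$. Combining this with (11)–(13) yields $\operatorname{Var}_\pi f\le C\mathcal E_\pi(f)$. □

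The criterion does not mention the blocking. It is also insensitive to a large group of transformations. The quasiconformal homeomorphisms of $\mathbb R^n$ include all invertible linear maps, all bi-Lipschitz homeomorphisms, and the radial powers $x\mapsto|x|^{a-1}x$, $a>0$.

**Corollary 2.** *Let $\pi$ satisfy the hypotheses of Theorem 2. If the Gibbs sampler has a spectral gap for one blocking in one quasiconformal parametrization of $\mathbb R^n$, then it has a gap for every blocking in every such parametrization.*

**Proof.** Let $x=\Psi(y)$, with $\Psi$ quasiconformal. The density of $y$ is

$$(w\circ\Psi)\,|\det D\Psi|\,(h\circ\Psi).$$

Both $\Psi$ and its inverse are quasisymmetric. In particular, the image of a ball lies between two concentric balls of comparable radii, and enlarging the ball by a fixed factor enlarges these radii by a bounded factor. So (T) holds for $y$ if and only if it holds for $x$.

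The Jacobian satisfies (8) (Gehring, 1973). Applying (8) first to the Jacobian and then to $w$ shows that $(w\circ\Psi)|\det D\Psi|$ satisfies (8). Quasisymmetric maps of $\mathbb R^n$ preserve John domains, with control of the constant (Näkki and Väisälä, 1991). Theorem 2 thus applies to the density of $y$. □

For differentiable targets, the John condition follows from a condition on the direction of the gradient alone.

**Corollary 3.** *Let $\pi$ be positive and $C^1$. Suppose that, for some $\delta\in(0,1)$ and all $|x|\ge R_0$,*

$$x\cdot\nabla\pi(x)\le-\delta\,|x|\,|\nabla\pi(x)| .$$

*Then, for every blocking and every quasiconformal parametrization, the Gibbs sampler has a spectral gap if and only if* (T) *holds.*

**Proof.** Take $w=1$, $h=\pi$ and $t_0<\min_{|x|\le R_0}\pi(x)$. Let $\theta=\arcsin\delta$. Outside $B_{R_0}$, the density does not decrease in any direction within angle $\theta$ of $-x$. In particular it is bounded.

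Let $t\le t_0$ and $0\ne x\in D_t$. Following logarithmic spirals inwards from $x$, we see that $D_t$ contains 0 and every $y$ with

$$\angle(x,y)\le\tan\theta\,\log(|x|/|y|).$$

For $0<s\le1$, this region contains the ball of radius $cs|x|$ about $(1-s)x$, where $c=c(\theta)>0$. Indeed, points of that ball have $\log(|x|/|y|)\ge s/2$. Their angle with $x$ is $O(cs)$, unless $|y|/|x|$ is so small that all angles are allowed.

Segments to the origin are therefore John curves, with $J=1/c$. Since $D_t$ has finite volume and contains $B_{c|x|}$, it is bounded. Apply Theorem 2 and Corollary 2. □

## 6. Discussion

The hypotheses of Theorem 2 allow tails as heavy as Student's, arbitrarily light tails, and hard boundaries. The weight $w$ can supply zeros and poles, such as Vandermonde factors and integrable spikes. Some restriction on shape is needed: the uniform distribution on a domain with a cusp along the diagonal need not have a gap (Roberts and Rosenthal, 1998).

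One might hope to replace the Muckenhoupt condition in Lemma 6 by doubling, which is the most obvious scale-invariant form of local positivity. This is not possible. Let $\varphi(y)=\max(-1,\min(y,1))$, and consider

$$w_N(x,y)=\prod_{j=1}^N\Big(1+\tfrac12\varphi(4^jy)\cos(4^jx)\Big),$$

with $x$ ranging over one period of the cosine and $|y|\le1$. On a square of side comparable to $4^{-m}$, the product of the factors with $j\le m$ varies by a bounded ratio. The product of the remaining factors has mean one over each of its periods in $x$. So the doubling constants are bounded in $N$.

Under the normalized density, $y$ is uniform. Given $y$, the variables $\cos(4^jx)$ are uncorrelated, with means $\varphi(4^jy)/4$. By Chebyshev's inequality, their sum has the sign of $y$ except with probability $O(1/N)$. Applying (2) to $1_{y>0}$ shows that the gap is $O(1/N)$. Here small irregularities at many scales allow one coordinate to record the other, and this is what the Muckenhoupt condition prevents.

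The results have limits. Theorem 1 is dimension-free only when $A$ is bounded independently of $n$, which by Lemma 4 keeps $\pi$ within bounded Rényi divergence of $\mu$. We have not optimized the power of $A$, and we obtain a spectral gap, not contraction of entropy. In Theorem 2 the constants are not explicit, and level sets that grow ever more elongated, as in some hierarchical models, are not covered. Within that theorem, (T) implies geometric ergodicity of both scans, but its necessity is proved only for the spectral gap, and hence for geometric ergodicity of the random scan.
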